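# Lifetime of Population Diversity—The Worst-Case Time to Premature Convergence in Canonical Genetic Algorithms Without Mutation

Claude

*Autonomous unpublished manuscript*

*Abstract*— Leung, Gao, and Xu proved that, without mutation, the degree of population diversity of a canonical genetic algorithm (proportional selection, one-point crossover) tends to zero with probability one. In this paper, the worst-case expected time of this convergence is determined up to a constant factor in the exponent. For every crossover probability $p_c>0$ and every population size $N$ that is large enough in terms of $p_c$ alone, the worst case over all string lengths, fitness functions, and initial populations lies between $e^{cp_cN}$ and $e^{Cp_cN}$, where $c$ and $C$ are positive absolute constants. For each fixed and sufficiently large string length, the worst case is polynomial in $N$ if and only if $p_c=O((\ln N)/N)$. The upper bounds are the main contribution. The exponential lower bounds are derived from a computer-verified stable equilibrium recently found by Weissman.

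*Index Terms*— Absorption time, crossover probability, genetic algorithms, Markov chains, population diversity, premature convergence.

## I. INTRODUCTION

A genetic algorithm (GA) [1] can recombine only those alleles that its population still holds. In the absence of mutation, a lost allele never returns, and the search ends once all individuals coincide. Premature convergence of this kind has prompted many countermeasures, among them adaptation of the crossover probability [2].

Leung, Gao, and Xu [3] measured diversity by the number of gene positions at which both alleles survive. Their main theorem [3, Theorem 3.2], part of which goes back to Fogel [4], says that without mutation this number decreases to zero almost surely. It gives no rate. For population size $N$ and string length $l$, its proof bounds the expected time by $N^{2N-1}$, and their allele-loss formula [3, Theorem 3.3] yields the bound $l2^{N-1}$. Neither bound involves the crossover probability $p_c$.

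Much shorter times are predicted for constant fitness [5], [6]. In population genetics, it was long conjectured that constant haploid selection cannot maintain diversity in an infinite population, and this was proved under linkage equilibrium [7], [8]. Weissman [9] recently refuted the conjecture with a stable three-locus equilibrium in continuous time. He also reports an independent discrete-time example by Shen and Feldman. Such equilibria make exponentially long waiting times possible, but they do not tell how long the wait can be. We know of no earlier upper bound, valid for all fitness functions, whose exponential rate tends to zero with $p_c$.

In this paper, we prove that the worst-case exponential rate, as $N\to\infty$ with $p_c$ fixed, is of exact order $p_c$. The string length and the fitness function may depend on $N$ in any way. For fixed string length we also obtain a bound valid for all $N$ and $p_c$. For long enough strings, it locates the threshold for polynomial convergence time.

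Section II describes the Markov chain. Section III states the bounds on allele loss and convergence time. Section IV gives a fitness function that attains the exponential order, and Section V lists what remains open. Proofs are collected in the Appendix.

## II. THE CANONICAL GENETIC ALGORITHM AND ITS TAGGED MARKOV CHAIN

We use the canonical genetic algorithm (CGA) of [3], with mutation probability zero throughout. Let $S=\{0,1\}^l$, let $f:S\to(0,\infty)$ be the fitness function, and let $N\ge2$. Given the population $\vec X(k)\in S^N$, the $N$ members of $\vec X(k+1)$ are produced independently as follows.

Step 1) Draw two parents independently from $\vec X(k)$, with probabilities proportional to fitness.

Step 2) Draw a cut $i$ uniformly from $\{1,\dots,l\}$.

Step 3) With probability $p_c$, take genes $1,\dots,i-1$ from the first parent and genes $i,\dots,l$ from the second. Otherwise, copy the first parent.

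To follow the ancestry of a gene position $m$, we give each individual an extra bit, called its *tag*. The tag does not affect fitness, and a child inherits it from the parent that supplies gene $m$. The allele at position $m$ is one example of a tag.

Let $\Omega=S\times\{0,1\}$. For a law $\sigma$ on $\Omega$, write $\sigma(\psi)$ for the mean of a function $\psi$, and $\hat\sigma=f\sigma/\sigma(f)$ for the law after selection. Let $\alpha\star\beta$ be the law of the child obtained by crossing independent parents with laws $\alpha$ and $\beta$, extended bilinearly to measures. If the population has empirical law $\sigma$, then, as in the Nix–Vose model [10], the next population is an independent sample of size $N$ from

$$\Gamma\sigma=(1-p_c)\hat\sigma+p_c\,\hat\sigma\star\hat\sigma. \tag{1}$$

The parent that supplies gene $m$ has law $\hat\sigma$, so

$$\Gamma\sigma(\text{tag}=j)=\hat\sigma(\text{tag}=j),\qquad j=0,1. \tag{2}$$

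With $a=\hat\sigma(\text{tag}=0)$, the tag is therefore constant in the next generation with probability

$$a^N+(1-a)^N\ge2^{1-N}. \tag{3}$$

The left side is the zero-mutation case of the allele-loss formula of [3].

## III. LIFETIME OF POPULATION DIVERSITY AND ITS MARKOV CHAIN ANALYSIS

We first bound the probability of allele loss at one position over several generations. We then pass to the whole string.

*Definition 3.1:* Following [3], the degree of population diversity $\lambda(\vec X)$ is the number of positions at which both alleles occur in $\vec X$. The *lifetime of diversity* is
$$T=\min\{k\ge0:\lambda(\vec X(k))=0\}.$$
Its worst-case expectations are
$$\tau_l(N,p_c)=\sup_{f,\,\vec X(0)}E(T),\qquad \tau(N,p_c)=\sup_{l\ge1}\tau_l(N,p_c).$$

In this notation, the convergence statement of [3] is $P\{T<\infty\}=1$. The one-generation bound (3) is an equality when $a=1/2$. Over a number of generations depending only on $p_c$, however, its exponent can be replaced by one of order $p_cN$.

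*Theorem 3.1:* There is an absolute constant $C_1$ with the following property. For each $p_c\in(0,1]$ there are integers $H$ and $N_0$, depending only on $p_c$, such that for all $N\ge N_0$, all $l$, $f$, $m$, and every tagged initial population,
$$P\{\text{the tag is constant in generation }H\}\ge e^{-C_1p_cN}.$$
Consequently, for all $k\ge0$,

$$E[\lambda(\vec X(k))]\le\lambda(\vec X(0))\,\bigl(1-e^{-C_1p_cN}\bigr)^{\lfloor k/H\rfloor}. \tag{4}$$

*Remark 3.1:* The difficulty is that, with $l$ and $f$ unrestricted, crossover may keep producing fitter carriers of the allele that is about to disappear. The proof rests on the observation that, for small $p_c$, a tiny subpopulation can be steered to replay the future of the main population at twice the speed. Either it gains a head start that decides the tag, or the attainable fitness is nearly stationary. In the second case a weak bias, applied for about $1/p_c$ generations, fixes the tag.

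A union bound over positions would introduce a dependence on $l$. The next lemma avoids it.

*Lemma 3.1:* Fix $N$, $l$, $f$, and $p_c$. Suppose that, for every position and every tagged population, the tag becomes constant within $H\ge1$ generations with probability at least $\eta>0$. Then, from every initial population,

$$E(T)\le48\,\frac H\eta\,\ln\frac{2NH}{\eta}. \tag{5}$$

In particular, for all $N\ge2$ and $p_c\in[0,1]$,

$$\tau(N,p_c)\le34N2^N. \tag{6}$$

We can now state the main result.

*Theorem 3.2:* There are absolute constants $c,C>0$ such that, for each $p_c\in(0,1]$ and all $N$ large enough in terms of $p_c$,

$$e^{cp_cN}\le\tau(N,p_c)\le e^{Cp_cN}. \tag{7}$$

The lower bound holds for all $N\ge2$.

*Remark 3.2:* When $p_c$ is bounded away from zero, the upper bound already follows from (6). The substance of (7) is the linear dependence of the exponent on $p_c$, uniformly in $l$ and $f$. The constants produced by the proof are far apart, and the required population size is very large.

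For fixed string length, no relation between $N$ and $p_c$ is needed.

*Theorem 3.3:* For each $l$ there is a constant $K(l)$ such that, for all $N\ge2$ and $p_c\in[0,1]$,

$$\tau_l(N,p_c)\le N^{K(l)}e^{4p_cN}. \tag{8}$$

*Corollary 3.1:* There is an $l_0$ such that, for each fixed $l\ge l_0$,
$$\ln\tau_l(N,p_c)=\Theta(\ln N+p_cN)$$
uniformly in $N\ge2$ and $p_c\in[0,1]$, with constants depending on $l$. Hence, for such $l$ and $p_c=p_c(N)$, the worst-case lifetime is polynomially bounded in $N$ if and only if $p_c=O((\ln N)/N)$.

*Remark 3.3:* Because the one-generation probability of allele loss does not involve $p_c$, it was inferred in [3, Remark 3.4 and Section V] that varying $p_c$ cannot help against premature convergence. This inference does not extend to many generations. For the function of Section IV, the lifetime can be exponential in $N$, whereas Theorem 3.3 makes it polynomial for the same function when crossover is switched off. We make no corresponding claim about typical fitness functions.

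## IV. A FITNESS FUNCTION ATTAINING THE EXPONENTIAL ORDER

For a law $p$ on $\{0,1\}^3$, consider the selection–recombination equation $\dot p=V(p)$, where

$$V(p)=(w-p(w))\,p+(p_1\otimes p_{23}-p)+\tfrac1{10}(p_{12}\otimes p_3-p). \tag{9}$$

Subscripts denote marginals, and $w$ is given in Table I.

TABLE I. THE GROWTH RATES OF [9, TABLE 1]

| string | 000 | 100 | 111 | 001 | 110 | 010 | 011 | 101 |
|---|---|---|---|---|---|---|---|---|
| $w$ | $0$ | $10^{-8}$ | $0.4$ | $0.73$ | $0$ | $-10^{-3}$ | $-10^4$ | $-10^4$ |

We use the following result of Weissman [9], which he established by interval arithmetic.

*Equation (9) has an equilibrium $p^*$ with all eight coordinates positive, at which every eigenvalue of the Jacobian restricted to the simplex has negative real part.*

None of our upper bounds depends on this result. For $l\ge12$ we embed the example in the CGA by setting

$$f(x)=\exp\{\varepsilon\,w(x_1,x_{11},x_{12})\},\qquad \varepsilon=10p_c/l. \tag{10}$$

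*Theorem 4.1:* There are absolute constants $c_0,\varepsilon_0>0$ such that, whenever $N\ge2$, $l\ge12$, and $10p_c/l\le\varepsilon_0$,

$$\tau_l(N,p_c)\ge\max\{N,\ e^{c_0p_cN/l}\}. \tag{11}$$

If, in addition, $p_cN/l$ exceeds an absolute constant, then $E(T)\ge e^{c_0p_cN/l}$ for the function (10) and a suitable initial population.

## V. CONCLUSION

We have turned the almost sure convergence theorem of [3] into a worst-case estimate that is sharp up to a constant factor in the exponent. For the mutation-free CGA with fixed $p_c>0$ and large $N$, the logarithm of the longest expected lifetime of diversity is of order $p_cN$. Two questions remain open.

1) Does a bound $N^{O(1)}e^{O(p_cN)}$ hold with absolute constants for all $N$, $l$, and $p_c$ at once? Theorem 3.2 needs $N$ large in terms of $p_c$, and the polynomial in Theorem 3.3 depends on $l$.

2) Does $\limsup_{N}(p_cN)^{-1}\ln\tau(N,p_c)$ converge as $p_c\to0$, and if so, to what value?

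## APPENDIX

Several standard devices appear below: the change-of-measure lower bound of large deviation theory [11], propagation of chaos [12], and Fisher's angular transformation and Moran's exponential test function for Wright–Fisher chains (see [13]). Large deviation methods were applied to GAs, in a different limit, by Cerf [14].

### 1) Proof of Theorem 3.1

Write $r=p_c$, and let $r_0$ be a sufficiently small absolute constant. For $r>r_0$, the first assertion follows from (3) with $H=1$ and $C_1\ge(\ln2)/r_0$. Assume $r\le r_0$. Constants in $O(\cdot)$ are absolute, and inequalities valid for all small $r$ are used without comment. Put
$$\varphi=\ln f,\quad L=\ln(1/r),\quad\Lambda=L/500,\quad\delta=r^{11},\quad u=\lceil1/r\rceil,\quad W=u^4.$$

For a law $\mu$, let $h(\mu)$ be the least value $h$ of $\varphi$ such that $\mu(\varphi>h)\le r$. Then $\mu(\varphi\ge h(\mu))>r$. Let $\xi$ be the empirical law of the initial tagged population. Multiplying $f$ by a constant, we may assume $h(\Gamma\xi)=0$.

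We use three definitions.

- A law $\sigma$ is *bounded* if $\sigma(f)\ge e^{-W}$ and $f\le e^W$ on its support.
- A law $\sigma$ is *decided* if, for some tag value $j$ and real $h$, we have $\sigma(\varphi>h,\ \text{tag}\ne j)=0$ and $\sigma(\varphi\ge h+\Lambda)\ge\delta$.
- A *$D$-path of length $n$* is a sequence of laws $\sigma_0,\dots,\sigma_n$, all bounded except possibly the last, such that $\sigma_t\le e^D\Gamma\sigma_{t-1}$ for $0\le t\le n$, where $\sigma_{-1}=\xi$. Its *cost* is $\sum_t\mathrm{KL}(\sigma_t\|\Gamma\sigma_{t-1})$, where KL denotes relative entropy.

*Lemma A:* There is an $11u^6$-path of length at most $u^3$ and cost at most $200r$ whose last law is decided.

In parts a)–e) we suppose that Lemma A is false and reach a contradiction. Parts f) and g) deduce the theorem.

**a) A reference path.** Set $\nu_{-1}=\xi$. We construct laws $\nu_t$, $0\le t\le u^3$, such that, with $h_t=h(\Gamma\nu_{t-1})$,

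$$\nu_t\le(1+10\delta)\Gamma\nu_{t-1},\qquad\nu_t(\varphi<h_t+\Lambda)=1,\qquad\nu_t(\varphi\ge h_t)\ge r/2. \tag{12}$$

First we record some consequences of (12). The mean $Z_t=\nu_t(f)$ is at least $re^{h_t}/2$. Only crossover can produce a child fitter than the whole support of $\nu_t$, so $h_{t+1}\le h_t+\Lambda$. Also $\hat\nu_t(f<Z_t/2)\le1/2$, so $\Gamma\nu_t(f\ge Z_t/2)>r$ and $h_{t+1}\ge\ln(Z_t/2)$. Thus

$$-2L\le h_{t+1}-h_t\le\Lambda. \tag{13}$$

Since $h_0=0$, every $\nu_t$ constructed is bounded.

Suppose the laws up to $\nu_{t-1}$ have been constructed. Then

$$\Gamma\nu_{t-1}(\varphi\ge h_t+\Lambda)<2\delta. \tag{14}$$

Otherwise some tag value $j$ carries mass at least $\delta$ in this event. Conditioning $\Gamma\nu_{t-1}$ on the complement of $\{\varphi>h_t,\ \text{tag}\ne j\}$ would then give a decided law. The resulting path would have cost at most $10\delta u^3+2r$ and would satisfy Lemma A.

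Let $\nu_0$ be $\Gamma\xi$ conditioned on $\varphi<\Lambda$. To define the later laws, attach an auxiliary *depth* to each individual. A copy inherits the depth of its parent. A child produced by crossover has depth one more than the larger depth of its parents. Whenever $t$ is a multiple of 30, all depths are reset to zero after $\nu_t$ has been defined.

Let $\nu_{t+1}$ be the law of a child produced from $\nu_t$, conditioned on the following three events:

- the child has $\varphi<h_{t+1}+\Lambda$;
- both parents have fitness at least $\delta Z_t$;
- the child has depth at most 14.

The first fails with probability at most $2\delta$ by (14). So does the second, because $\hat\nu_t(f<\delta Z_t)\le\delta$. We show inductively that the third fails with probability at most $\delta$. The total probability removed is then at most $5\delta$, which gives (12) at time $t+1$.

Let $t_0\le t<t_0+30$, with $t_0$ a multiple of 30. Put $h=h_{t_0}$ and $J=\{\varphi\ge h\}$. Selection at time $s$ multiplies the mass of $J$ by at least $\max\{1,e^h/Z_s\}$. For $t_0\le s<t$ we also have $\nu_{s+1}(J)\ge(1-r)\hat\nu_s(J)-5\delta$. Starting from $\nu_{t_0}(J)\ge r/2$, we obtain successively
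$$\nu_{s+1}(J)\ge\hat\nu_s(J)/2\ge2^{-31}r.$$
Since $\hat\nu_t(J)\le1$, it follows that $\prod_{s=t_0}^te^h/Z_s=O(1/r)$. By (13) and $(1+\dots+30)\Lambda\le L$,
$$\prod_{s=t_0}^t\frac{e^{h_s+\Lambda}}{Z_s}=O(r^{-2}).$$

Now consider the mean of $r^{-\text{depth}}$, which equals one at time $t_0$. Selection at time $s$ multiplies it by at most $e^{h_s+\Lambda}/Z_s$. Reproduction multiplies it by at most $(1-r)+r\cdot2/r\le3$, and each earlier conditioning by at most 2. For the child produced from $\nu_t$, this mean is therefore $O(r^{-2})$. By Markov's inequality, the depth of the child exceeds 14 with probability $O(r^{13})\le\delta$. This completes the construction.

**b) Following the reference path at twice the speed.** Consider a block $t_0,\dots,t_0+30$, where $t_0$ is a multiple of 30 and $t_0+30\le u^3$. For measures on $\Omega$, write $\alpha\preceq\beta$ if $\alpha\le r^{-K}\beta$ for an absolute constant $K$.

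For $t_0\le t<t_0+30$ and $0\le d\le14$, let $q_t^d$ be the part of $\hat\nu_t$ with depth at most $d$ and fitness at least $\delta Z_t$. Let $\nu_{t+1}^d$ be the part of $\nu_{t+1}$ with depth at most $d$, before any reset. We regard both as measures on $\Omega$. The measure $q=q_{t_0}^d$ does not depend on $d$. The sum $\sum_tq_t^d$ has mass between $1-\delta$ and 30, and we let $\chi_d$ be its normalization. Put $q_t^{-1}=\chi_{-1}=0$.

The construction in a) gives
$$\nu_{t+1}^d\le2\bigl(q_t^d+q_t^{d-1}\star q_t^{d-1}\bigr).$$
Inside the block, $q_{t+1}^d\preceq\nu_{t+1}^d$ by (12). Induction over the 30 values of $t$ yields
$$q_t^d,\ \nu_{t+1}^d\ \preceq\ q+\chi_{d-1}\star\chi_{d-1}.$$

On the support of $\chi_d$ we have $\varphi=h_{t_0}+O(L)$. Hence $\chi_d$ is bounded and $\chi_d\preceq\hat\chi_d$. Since $q\le30\chi_d$, (1) gives $q+\chi_d\star\chi_d\preceq\Gamma\chi_d$. Also $q\preceq\Gamma\nu_{t_0}$. Consequently
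$$\chi_0\preceq\Gamma\nu_{t_0},\qquad\chi_d\preceq\Gamma\chi_{d-1}\quad(1\le d\le13),\qquad\nu_{t_0+30}=\nu_{t_0+30}^{14}\preceq\Gamma\chi_{13}.$$
The block has thus been crossed in 15 steps. Concatenating blocks, we obtain a $W$-path whose law at time $15i$ is $\nu_{30i}$, whenever $30i\le u^3$.

**c) No path gets far ahead.** Let $\sigma_0,\dots,\sigma_n$ be a $D$-path with $0\le D\le10u^6$ and $n\le u^3$. We prove two assertions together by induction on $n$.

(i) Let $\nu'\le(1+20\delta)\Gamma\nu_{n-1}$ and $\sigma'\le e^{D+3W}\Gamma\sigma_{n-1}$ be laws. Then
$$\rho_t=(1-\delta)\nu_t+\delta\sigma_t\quad(t<n),\qquad\rho_n=(1-\delta)\nu'+\delta\sigma'$$
is a $(D+8W)$-path of cost at most $r$.

(ii) $\sigma_n(\varphi\ge h_n+2\Lambda)\le e^{-2W}$.

For $0\le t<n$, assertion (ii) at time $t$ and boundedness give
$$\sigma_t(f)\le e^{h_t+2\Lambda}+e^{-W}\le r^{-2}Z_t.$$
We have $\hat\rho_t=(1-\alpha_t)\hat\nu_t+\alpha_t\hat\sigma_t$, where
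$$\delta e^{-2W}\le\alpha_t=\frac{\delta\,\sigma_t(f)}{\rho_t(f)}\le2r^9.$$
This also holds for $t=-1$, where $\alpha_{-1}=\delta$. By (1),
$$\Gamma\rho_t\ge(1-\alpha_t)^2\Gamma\nu_t,\qquad\Gamma\rho_t\ge\alpha_t^2\Gamma\sigma_t.$$
The two laws mixed in $\rho_{t+1}$ therefore have densities at most $1+O(r^9)$ and $e^{D+8W}$, respectively, relative to $\Gamma\rho_t$. By convexity of relative entropy, each step costs at most $O(r^9)+\delta(D+8W)=O(r^5)$. There are $O(r^{-3})$ steps, and mixtures of bounded laws are bounded. This proves (i).

If (ii) fails, then for some $j$ the event $\{\varphi\ge h_n+2\Lambda,\ \text{tag}=j\}$ has $\sigma_n$-mass at least $e^{-3W}$. Let $\sigma'$ be $\sigma_n$ conditioned on this event, and let $\nu'=\nu_n$. Then $\rho_n$ is decided, with $h=h_n+\Lambda$, and the path in (i) satisfies Lemma A. This contradiction proves (ii).

**d) A ceiling on attainable fitness.** Apply (ii) to the path of b). Since $\nu_{30i}(\varphi\ge h_{30i})\ge r/2$, we get $h_{30i}<h_{15i}+2\Lambda$. Together with (13), this gives
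$$h_t\le h_{15\lfloor t/30\rfloor}+32\Lambda.$$
The index is at least halved at each application. Hence $h_t\le O(L^2)$ for all $t\le u^3$.

For $1\le i\le u^2$, consider the $10iW$-paths of length at most $iu$. Let $a_i$ be the largest number such that the last law of one of these paths is carried by $\{\varphi\ge a_i\}$. The maximum exists because $\varphi$ takes finitely many values.

The sequence $a_i$ is nondecreasing. Conditioning $\Gamma\xi$ on $\varphi\ge0$ shows that $a_1\ge0$, and (ii) shows that $a_{u^2}\le O(L^2)$. Since $(u^2-1)r$ exceeds this bound, there is an $i<u^2$ with $a_{i+1}\le a_i+r$. Fix this $i$, and put $a=a_i$ and $A=\{\varphi\le a+r\}$.

The last law $\mu$ of every $(10i+9)W$-path of length at most $(i+1)u$ satisfies

$$\mu(A)\ge1-e^{-W}. \tag{15}$$

Indeed, if it did not, conditioning it on the complement of $A$ would show that $a_{i+1}>a+r$.

Choose a path $\sigma_0,\dots,\sigma_n$ attaining $a_i$. By (15), there is a tag value $j$ for which
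$$G=\{a\le\varphi\le a+r,\ \text{tag}=j\}$$
has $\sigma_n(G)\ge1/3$. Inequality (15) also applies to $\nu_n$. We may thus use (i) with $\sigma'=\sigma_n(\cdot\mid G)$ and $\nu'=\nu_n(\cdot\mid A)$. The result is a $(10i+8)W$-path $\rho_0,\dots,\rho_n$ of cost at most $r$, with
$$n\le iu,\qquad\rho_n(A)=1,\qquad\rho_n(G)\ge\delta.$$

**e) Fixing the tag below the ceiling.** Put $B=\{\text{tag}\ne j\}$ and $x_s=\sin^2(\pi s/(2u))$. For $s=1,\dots,u$, let $\mu$ be $\Gamma\rho_{n+s-1}$ conditioned on $A$, and let $p=\mu(G)/\mu(G\cup B)$. If $p\ge x_s$, put $\rho_{n+s}=\mu$. Otherwise obtain $\rho_{n+s}$ by rescaling $\mu$ on $G$ and on $B$, keeping the mass of $G\cup B$ unchanged, so that this ratio becomes $x_s$.

For a law carried by $A$, selection multiplies both the mass of $G$ and the odds of $G$ against $B$ by at least $e^{-r}$. By (1) and (2), reproduction multiplies both by at least $1-r$. Conditioning on $A$ and rescaling decrease neither. Hence $\mu(G)$ and $\rho_{n+s}(G)$ are at least $\delta(1-2r)^u\ge\delta/10$. Since $0\le a\le O(L^2)$, all the new laws are bounded.

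Inductively, (15) applies to the path $\rho_0,\dots,\rho_{n+s-1},\Gamma\rho_{n+s-1}$. It follows that $\rho_{n+s}\le(20/\delta)\Gamma\rho_{n+s-1}$, so the extended sequence is still a $(10i+8)W$-path.

Step $s$ costs at most $2e^{-W}$, plus the binary relative entropy $\mathrm{kl}(x_s\|p)$ if $p<x_s$. For $s=1$, this extra term is at most $x_1\ln(10/\delta)\le r$. For $s\ge2$, put $x=x_{s-1}$ and
$$v=\sqrt{x(1-x)}=\tfrac12\sin\bigl(\pi(s-1)/u\bigr)\ge1/u.$$
The estimate on the odds gives $p\ge p_0:=x-4rv^2$. Taylor's formula gives
$$x_s-x\le\frac{\pi v}{u}+\frac{\pi^2}{4u^2}\le6rv.$$
Therefore, when $p<x_s$,
$$\mathrm{kl}(x_s\|p)\le\mathrm{kl}(x_s\|p_0)\le\frac{(x_s-p_0)^2}{p_0(1-p_0)}\le\frac{(8rv)^2}{v^2/2}=128r^2.$$

The whole path has length $n+u\le u^3$ and cost at most $131r$. Since $x_u=1$, its last law gives no mass to $B$, and so it is decided with $h=\min\varphi-\Lambda$. This contradiction proves Lemma A.

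**f) From the path to the Markov chain.** Let $\sigma_0,\dots,\sigma_n$ be the path of Lemma A, decided with $j$ and $h$. Put $g_t=\sigma_t/\Gamma\sigma_{t-1}$ on the support of $\sigma_t$, and $g_t=0$ elsewhere. Let $\xi_t$ be the empirical law of generation $t+1$, so that $\xi_{-1}=\xi$.

Define a second probability $Q$ under which generation $t+1$ is an independent sample of size $N$ from
$$\tilde\sigma_t=g_t\,\Gamma\xi_{t-1}/c_t,\qquad c_t=\Gamma\xi_{t-1}(g_t).$$
If $c_t=0$, take $\tilde\sigma_t=\sigma_t$. Under $Q$, the law $\xi_t$ is carried by the support of $\sigma_t$.

We claim that, as $N\to\infty$, in $Q$-probability,

$$c_t\to1,\qquad\xi_t^{\otimes s}(F)-\sigma_t^{\otimes s}(F)\to0 \tag{16}$$

for every $s\ge1$ and $F:\Omega^s\to[0,1]$, at a rate depending only on $r$ and $s$.

We use induction on $t\le n\le u^3$. Given the past, $\xi_t^{\otimes s}(F)-\tilde\sigma_t^{\otimes s}(F)$ has mean square at most $2s^2/N$. Indeed, on expanding the square, only tuples with a repeated sample index contribute. Since $c_0=1$ and $\tilde\sigma_0=\sigma_0$, this settles $t=0$.

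For $t\ge1$ and any law $\alpha$ carried by the support of $\sigma_{t-1}$, listing the parents of $s$ children gives
$$(g_t\Gamma\alpha)^{\otimes s}(F)=\frac{\alpha^{\otimes2s}(F')}{\alpha(f)^{2s}}.$$
Here $F'$ does not depend on $\alpha$, and $0\le F'\le e^{s(11u^6+2W)}$ when its arguments lie in that support. Take $\alpha=\xi_{t-1}$. The induction hypothesis applies to both the numerator and the denominator, and $\sigma_{t-1}(f)\ge e^{-W}$. Hence $c_t\to1$ and $\tilde\sigma_t^{\otimes s}(F)-\sigma_t^{\otimes s}(F)\to0$. This proves (16).

Put $\epsilon=r/(u^3+1)$. The function $\ln\max\{g_t,\epsilon\}$ is bounded in terms of $r$, and
$$\sigma_t(\ln\max\{g_t,\epsilon\})\le\sigma_t(\ln g_t)+\sigma_t(\epsilon/g_t)\le\mathrm{KL}(\sigma_t\|\Gamma\sigma_{t-1})+\epsilon.$$
By (16), for $N$ large in terms of $r$, there is an event of $Q$-probability at least $1/2$ on which all $c_t$ are positive and
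$$\sum_{t=0}^n\bigl[\xi_t(\ln g_t)-\ln c_t\bigr]\le202r,\qquad\xi_n(\varphi\ge h+\Lambda)\ge\delta/2.$$
For each history in this event, the ratio of its true probability to its $Q$-probability is
$$\exp\Bigl\{-N\sum_{t=0}^n\bigl[\xi_t(\ln g_t)-\ln c_t\bigr]\Bigr\}.$$
The event therefore has true probability at least $\frac12e^{-202rN}$. On it, every member of generation $n+1$ with tag different from $j$ has $\varphi\le h$.

**g) The last generations.** Start from such a population, and condition on the absence of crossover during the next 6500 generations. This event has probability $(1-r)^{6500N}$.

Let $y$ be the frequency of $\{\varphi\ge h+\Lambda\}$ and $b$ the frequency of $\{\text{tag}\ne j\}$. Initially $y\ge\delta/2$. In each generation, selection does not decrease $y$, and it multiplies $b/y$ by at most $e^{-\Lambda}$.

For large $N$, Chebyshev's inequality shows that, with probability at least $1/2$, all sampling errors in $b$ and $y$ during these generations are at most $N^{-1/3}$. In that case $y$ stays above $\delta/3$, and at the end
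$$b/y\le(2/\delta)e^{-6500\Lambda}+o(1)=2r^2+o(1)\le r,$$
where the $o(1)$ term depends only on $N$ and $r$. The selection probability of $\{\text{tag}\ne j\}$ is now at most $r$. By (2), one more generation removes this tag value with probability at least $(1-r)^N$.

Thus the tag is constant by generation $H=u^3+6502$ with probability at least
$$\tfrac14e^{-202rN}(1-r)^{6501N}\ge e^{-14000rN},$$
provided $N$ is large in terms of $r$. This proves the first assertion.

To obtain (4), take the allele at a position as the tag, apply the Markov property every $H$ generations, and sum over the positions that initially carry both alleles. ∎

### 2) Proof of Lemma 3.1

Put $Y=2NH/\eta\ge4$, $j=\lceil(12/\eta)\ln Y\rceil$, and $t=jH$. Then $Nt\le12Y^2$.

Say that a position has *coalesced* if all its $N$ genes in generation $t$ descend from one member of the initial population. Apply the hypothesis to the $N$ tags that indicate descent from each initial member. A given position then fails to coalesce with probability at most $N(1-\eta)^j\le Y^{-11}$.

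Let $M=4(Nt)^2$. If $l\le M$, mark every position. Otherwise mark positions $1=m_0<\dots<m_M=l$ with consecutive gaps at most $2l/M$. In either case, the probability that some marked position has not coalesced is at most
$$(M+1)Y^{-11}\le720Y^{-7}<1/4.$$

In the second case, consider the $Nt$ independent uniform cuts drawn up to generation $t$. The probability that two of them fall in the same interval $(m_{i-1},m_i]$ is at most $\binom{Nt}2\cdot2/M\le1/4$. If no two do, then every position is joined to a neighboring marked position by a stretch that was never cut, and the two have the same ancestry.

Hence $P\{T\le t\}\ge1/2$ from every initial population. The Markov property gives $E(T)\le2t$, which implies (5). Taking $H=1$ and $\eta=2^{1-N}$ from (3) gives (6). ∎

### 3) Proof of Theorem 3.2

Apply Lemma 3.1 with $H$ and $\eta=e^{-C_1p_cN}$ from Theorem 3.1. For $N$ large in terms of $p_c$, the right side of (5) is at most $e^{2C_1p_cN}$.

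The lower bound is Theorem 4.1, proved below, at the length $l_0=\max\{12,\lceil10/\varepsilon_0\rceil\}$. ∎

### 4) Proof of Theorem 3.3

Write $r=p_c$. By (6), we may assume that $r\le1/2$ and that $N$ is large in terms of $l$.

Let $z$ be a fittest member of a nonhomogeneous initial population. Call a string $y$ *viable* if $f(y)\ge N^{-6}f(z)$. If $r<N^{-5}$, let $\mathcal V$ be the set of viable members of the population. Otherwise let $\mathcal V$ be the smallest set that contains these members and every viable crossover child of two of its elements.

**a) Suppose $\mathcal V$ contains a string fitter than $z$.** Then $r\ge N^{-5}$. List $\mathcal V$ so that the strings initially present come first and every later string is a child of two earlier ones.

Until a string fitter than $z$ appears, every viable string present has selection probability at least $N^{-7}$. A given child is therefore a prescribed copy, or a prescribed crossover child, of such strings with probability at least $N^{-20}$. So, with probability at least $N^{-20\cdot2^l}$, one generation preserves the initial segment of the list that is present and adds the next string. It follows that a string fitter than $z$ appears within $2^l$ generations with probability at least $N^{-20\cdot4^l}$.

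**b) Suppose $\mathcal V$ contains no such string.** Call a generation *clean* if all its selected parents are viable and, when $r<N^{-5}$, no crossover occurs. As long as generations are clean, all viable members lie in $\mathcal V$, so no member is fitter than $z$.

Suppose that $z$ then has frequency $x\in(0,1)$. The next generation is clean with probability at least $1-3N^{-4}$. Given this, its members are independent, and each equals $z$ with probability at least
$$p=(1-r)x+rx^2=x-rx(1-x).$$
Put $\theta=4r+1/N\le3$. The exponential series gives $1+x(e^\theta-1)-e^{\theta x}\ge x(1-x)(e^\theta-1-\theta)$. Hence
$$1+p(e^\theta-1)-e^{\theta x}\ge x(1-x)\Bigl(\frac{\theta^2}4-r\theta\Bigr)\ge\frac{x(1-x)}{4N^2}.$$
Let $g(x)=e^{\theta Nx}-1$, let $\gamma=N^{-3}$, and let $x'$ be the next frequency of $z$. Using the binomial generating function and $Nx(1-x)\ge1/2$, we get
$$E[g(x');\ \text{clean}]\ge(1-3N^{-4})\Bigl(1+\frac{e^{-3}}{8N^2}\Bigr)g(x)\ge(1+2\gamma)g(x).$$
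This inequality is trivially true for $x=0$ as well.

Let $x_k$ be the frequency of $z$ in generation $k$, and put
$$M_k=E[g(x_k);\ \text{generations }1,\dots,k\text{ are clean},\ x_k<1],\qquad\eta=P\{T\le N^5\}.$$
Then $M_0\ge1/N$, and for $k<N^5$,
$$M_{k+1}\ge(1+2\gamma)M_k-\eta e^{\theta N}.$$
If $\eta e^{\theta N}\le\gamma M_0$, induction gives $M_k\ge(1+\gamma)^kM_0$. At $k=N^5$ this exceeds $e^{\theta N}$, which is impossible. Therefore $\eta\ge N^{-4}e^{-\theta N}\ge N^{-5}e^{-4rN}$.

**c) Combining the cases.** After each success in a), restart the argument from the new population. The highest fitness increases strictly each time, so there are at most $2^l$ restarts. From every initial population,
$$P\{T\le4^l+N^5\}\ge N^{-20\cdot8^l-5}e^{-4rN}.$$
The Markov property now gives (8). ∎

### 5) Proof of Corollary 3.1

Take $l_0$ as in the proof of Theorem 3.2. For $l\ge l_0$, (8) and (11) give
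$$\tfrac12\bigl(\ln N+c_0p_cN/l\bigr)\le\ln\tau_l(N,p_c)\le K(l)\ln N+4p_cN.$$
Both assertions follow. ∎

### 6) Proof of Theorem 4.1

For constant fitness, (2) shows that the frequency $x_k$ of an allele satisfies
$$E[x_k(1-x_k)]=(1-1/N)^kx_0(1-x_0).$$
Take $x_0=\lfloor N/2\rfloor/N$, which maximizes $x(1-x)$ among the possible frequencies. Then $P\{T>k\}\ge(1-1/N)^k$, and so $\tau_l\ge N\ge2$. By decreasing $c_0$, we may therefore assume that $\varepsilon N$ exceeds any given absolute constant.

Use the fitness function (10), and let $p(k)$ be the empirical law of the triple $(x_1,x_{11},x_{12})$ in generation $k$. A crossover separates its first two genes with probability $\varepsilon$, and its last two with probability $\varepsilon/10$. Thus $p(k+1)$ is the empirical law of $N$ independent samples from $\Gamma_\varepsilon(p(k))$, where, uniformly on the simplex,
$$\Gamma_\varepsilon(p)=p+\varepsilon V(p)+O(\varepsilon^2).$$

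By Weissman's result and Lyapunov's theorem, there are an inner product on the seven-dimensional tangent space and constants $\gamma,\varrho>0$ with the following properties. Writing $U(p)=\|p-p^*\|^2$, the ball $U\le\varrho^2$ lies in the interior of the simplex, and on this ball
$$\langle p-p^*,V(p)\rangle\le-3\gamma U(p),\qquad\|V(p)\|^2=O(U(p)).$$
For $p$ in the ball and small $\varepsilon$, the vector $y=\Gamma_\varepsilon(p)-p^*$ thus satisfies $\|y\|\le(1-2\gamma\varepsilon)\sqrt{U(p)}+O(\varepsilon^2)$. By convexity of the square,
$$\|y\|^2\le(1-2\gamma\varepsilon)U(p)+O(\varepsilon^3).$$

Let $\zeta$ be the sampling error. Hoeffding's lemma gives $Ee^{\langle a,\zeta\rangle}\le e^{A\|a\|^2/(2N)}$ for all tangent vectors $a$, with an absolute constant $A$. Put $\beta=\gamma\varepsilon N/(2A)$, and let $Z$ be an independent standard Gaussian vector. Then
$$Ee^{\beta\|y+\zeta\|^2}=Ee^{\sqrt{2\beta}\langle Z,y+\zeta\rangle}\le(1-\gamma\varepsilon)^{-7/2}\exp\frac{\beta\|y\|^2}{1-\gamma\varepsilon}.$$
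Consequently, for $\varepsilon\le\varepsilon_0$, $\varepsilon N$ large, and $p$ in the ball,
$$\ln E\bigl[e^{\beta U(p(k+1))}\mid p(k)=p\bigr]\le(1-\gamma\varepsilon)\beta U(p)+O(\beta\varepsilon^3+\varepsilon)\le\beta\max\{U(p),\varrho^2/4\}.$$

Since $N$ is large, we can choose the initial population so that $U(p(0))\le\varrho^2/4$. Let $T'$ be the first time at which $U(p(k))>\varrho^2$. Then $T'\le T$, because a homogeneous population corresponds to a vertex of the simplex. Before $T'$, the expected increase of $e^{\beta U}$ in one generation is at most $e^{\beta\varrho^2/4}$. Optional stopping gives
$$e^{\beta\varrho^2}\le\bigl(1+E(T')\bigr)e^{\beta\varrho^2/4}.$$
Hence $E(T)\ge e^{3\beta\varrho^2/4}-1\ge e^{c_0p_cN/l}$ for a suitable absolute constant $c_0>0$. ∎

## REFERENCES

[1] J. H. Holland, *Adaptation in Natural and Artificial Systems.* Ann Arbor, MI: Univ. Michigan Press, 1975.

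[2] M. Srinivas and L. M. Patnaik, "Adaptive probabilities of crossover and mutation in genetic algorithms," *IEEE Trans. Syst., Man, Cybern.,* vol. 24, pp. 656–667, 1994.

[3] Y. Leung, Y. Gao, and Z.-B. Xu, "Degree of population diversity—A perspective on premature convergence in genetic algorithms and its Markov chain analysis," *IEEE Trans. Neural Networks,* vol. 8, pp. 1165–1176, 1997.

[4] D. B. Fogel, "Asymptotic convergence properties of genetic algorithms and evolutionary programming: Analysis and experiments," *Cybern. Syst.,* vol. 25, pp. 389–407, 1994.

[5] S. J. Louis and G. J. E. Rawlins, "Predicting convergence time for genetic algorithms," Tech. Rep., Dept. Comput. Sci., Indiana Univ., Bloomington.

[6] H. Asoh and H. Mühlenbein, "On the mean convergence time of evolutionary algorithms without selection and mutation," in *Parallel Problem Solving from Nature—PPSN III.* Berlin: Springer-Verlag, 1994, pp. 88–97.

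[7] R. Mehta, I. Panageas, and G. Piliouras, "Natural selection as an inhibitor of genetic diversity: Multiplicative weights updates algorithm and a conjecture of haploid genetics," in *Proc. Innovations in Theoretical Computer Science,* 2015.

[8] S. Novak and N. H. Barton, "When does frequency-independent selection maintain genetic variation?" *Genetics,* vol. 207, pp. 653–668, 2017.

[9] D. B. Weissman, "Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos," arXiv:2612.27555, 2026.

[10] A. E. Nix and M. D. Vose, "Modeling genetic algorithms with Markov chains," *Ann. Math. Artif. Intell.,* vol. 5, pp. 79–88, 1992.

[11] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations.* New York: Wiley, 1997.

[12] A.-S. Sznitman, "Topics in propagation of chaos," in *École d'Été de Probabilités de Saint-Flour XIX—1989.* Berlin: Springer-Verlag, 1991, pp. 165–251.

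[13] W. J. Ewens, *Mathematical Population Genetics I: Theoretical Introduction,* 2nd ed. New York: Springer, 2004.

[14] R. Cerf, "Asymptotic convergence of genetic algorithms," *Adv. Appl. Probab.,* vol. 30, pp. 521–550, 1998.
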